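# The cost of approximating the leading singular triplet of a matrix function to high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a large non-normal $n\times n$ matrix $A$, we ask how many products with $A$ and $A^*$ are needed to obtain $\|f(A)\|$ with error $\varepsilon=e^{-N}$. We assume exact arithmetic, a good starting vector, and a fixed, sufficiently small lower bound on the gap after the first singular value of $f(A)$. The field of values of $A$ lies in a fixed compact convex set with nonempty interior, near which $f$ is analytic. For $n\ge\varepsilon^{-\kappa}$, with any fixed $\kappa>0$, the worst-case number of products is $\Theta(N\log N)$ for every $f$ with a multivalued analytic continuation, such as the square root. It is $\Theta(N\log\log N)$ for the exponential. The lower bounds hold for all adaptive randomized algorithms. Thus, for these functions, no method converges geometrically at a rate independent of $n$. The upper bounds are attained by a recursive schedule of inner accuracies, which also delivers the singular vectors.

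## 1. Introduction

Let $A$ be a large $n\times n$ complex matrix, available through the products $A\mathbf y$ and $A^*\mathbf y$, and let $f$ be analytic near its field of values. We consider the computation of $\|f(A)\|$ and of the associated singular vectors. Gaaf and Simoncini [7] proposed a Lanczos bidiagonalization in which each multiplication by $f(A)$ or $f(A)^*$ is replaced by an inner Krylov iteration. They showed that the inner tolerance may be relaxed as the outer iteration converges. Their tables record the average number of inner iterations per outer step, and this number grows when more digits are requested. We ask whether the growth is forced by the problem: *could a better method spend a bounded number of products on each digit?*

There are reasons to expect so. Suppose that the largest singular value is well separated, and let $\varepsilon=e^{-N}$ be the requested accuracy. One vector $f(A)\mathbf y$ costs $O(N)$ products. If $f$ is a polynomial, so does the whole singular triplet. If $A$ is Hermitian, the singular vectors are eigenvectors of $A$, and a Krylov subspace of dimension $O(N)$ again suffices.

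We shall show that the answer is nevertheless negative, even for matrices close to normal, and we determine the true order of the cost. In large dimension it is $N\log N$ for all functions with a branch point, and $N\log\log N$ for the exponential. These two cases cover the five functions tested in [7]. Both follow from general bounds. The upper bound involves polynomial approximation degrees, and the lower bound, which is our main contribution, involves the Hankel singular values of $f$.

The lower bound adds up contributions from different scales. While the error is reduced by a factor $e^{-L}$, a certain number $r(L)$ of independent directions must improve by roughly the same factor. This accounts for about $Nr(L)/L$ products in total. We prove that the products charged to the scales $L,4L,16L,\dots$ add up.

Section 2 discusses earlier work, and section 3 states the results. Section 4 describes and analyzes the algorithm. The difficult matrices are introduced in section 5. Section 6 proves a lower bound for an infinite-dimensional model, and section 7 transfers it to arbitrary algorithms. Specific functions are treated in section 8, and section 9 contains closing remarks. One technical proof is postponed to the appendix.

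Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $W(A)$ is the field of values, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $f(A)$. We write $[\mathbf x;\mathbf y]$ for stacked vectors. A *product* is one multiplication of a vector by $A$ or $A^*$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the function, the region and the gap, but never on $A$, $n$ or $\varepsilon$.

## 2. Available techniques and bounds

The following lines of work are the closest to ours.

1. *Relaxed inner tolerances.* In [7], following [16], the inner tolerance is essentially $\varepsilon$ divided by the current residual norm. If the residuals decay geometrically, half of the outer steps still need errors below $\sqrt\varepsilon$. The a priori count is thus of order $N^2$ for the square root and $N^2/\log N$ for the exponential, with or without relaxation. Preconditioning by a less accurate solver gives further savings [5, 18]. These works analyze particular methods and do not bound the cost of the problem from below.

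2. *Precision doubling.* Our algorithm combines two known ideas. One is the Newton iteration with an updated approximate inverse, due to Ulm [17]; see also [9]. The other is Kiełbasiński's binary cascade refinement [10], with polynomial degree in place of arithmetic precision.

3. *Lower bounds on matrix-vector products.* Randomized lower bounds are known for eigenvalue problems [1, 15]. For linear systems, the optimal dependence $\log(1/\varepsilon)$ was obtained in [6], building on [3]; see also [2, 14]. The dependence on $\varepsilon$ in [2, 6, 14] comes from the degree of a polynomial. For the matrices used below, polynomials in $A$ and $A^*$ of degree $O(N)$ already give the required accuracy, so a different obstruction is needed. We borrow from [6, 14] the use of conditioned Haar matrices.

4. *Summation over scales.* Charging work to a hierarchy of time intervals is the principle of the overlap argument for on-line multiplication [11] and of the information transfer method [12]. Section 6 develops an analogue for approximation from nested subspaces.

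We are not aware of an earlier lower bound that is superlinear in $\log(1/\varepsilon)$ for this problem with a fixed gap.

## 3. The cost of the approximation

Fix a compact convex set $\Omega\subset\mathbb C$ with nonempty interior, a function $f$ analytic on a connected neighborhood of $\Omega$, and $\gamma>0$. A matrix of order $n\ge2$ is *admissible* if
$$W(A)\subset\Omega,\qquad \sigma_1-\sigma_2\ge\gamma .$$
Let $(\sigma_1,\mathbf u,\mathbf v)$ be the leading singular triplet of $f(A)$. A *warm start* is a unit vector $\mathbf v_0$ with $|\mathbf v^*\mathbf v_0|\ge1/2$. By [4], every $g$ analytic near $\Omega$ satisfies
$$\|g(A)\|\le(1+\sqrt2)\max_\Omega|g|. \tag{3.1}$$
Hence $\gamma\le\sigma_1\le C$, and absolute and relative errors are equivalent.

An algorithm may choose its vectors adaptively and at random, and all operations other than products are exact and free. Let $Q(n,\varepsilon)$ be the least $q$ for which some algorithm making at most $q$ products returns $\|f(A)\|$ to within $\varepsilon$, with probability at least $2/3$, for every admissible $A$ and every warm start.

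We need two measures of the complexity of $f$. First, fix a representation $f=f_1/f_2$, with $f_1,f_2$ analytic near $\Omega$ and $f_2\ne0$ on $\Omega$. The choice $f_2=1$ is allowed. Let $d(L)\ge1$ be the least integer such that both $f_1$ and $f_2$ are within $e^{-L}$ on $\Omega$ of polynomials of degree at most $d(L)$.

Second, for nonconstant $f$, fix a closed disc in the interior of $\Omega$ such that the value of $f$ at the center is not taken on the boundary. Any sufficiently small disc with a given center will do. Shifting and scaling $A$ does not change the number of products, so we take it to be the unit disc. For a function $a$ on the unit circle with Fourier coefficients $a_k$, let $s_1(a)\ge s_2(a)\ge\cdots$ be the singular values of the Hankel matrix
$$\Gamma_a=[a_{i+j+1}]_{i,j\ge0}.$$
Put $r(L)=\#\{k:s_k(f)>e^{-L}\}$. By Kronecker's theorem, $\Gamma_f$ has finite rank exactly when $f$ is rational [13]. Otherwise $r(L)\to\infty$. Define
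$$\Phi_d(N)=N\int_1^N\frac{d(L)}{L^2}\,dL,\qquad \Phi_r(N)=N\int_1^N\frac{r(L)}{L^2}\,dL .$$

Polynomial approximations to analytic functions converge geometrically, so
$$d(L),\ r(L)\le CL\qquad(L\ge1). \tag{3.2}$$
Consequently, for large $N$, either quantity changes by a bounded factor if $N$ is multiplied by a constant or if the lower limit of integration is replaced by another constant.

**Theorem 3.1.** *Let $N\ge2$. For every admissible $A$ and warm start, Algorithm 1 returns a leading singular triplet of $f(A)$ with error at most $e^{-N}$, using at most $C\,\Phi_d(N)$ products. With a uniformly random starting vector, the same holds with probability at least $1-\rho$ after $C\log(n/\rho)$ additional products.*

**Theorem 3.2.** *Assume that $f$ is not rational. There are $\gamma_0,c,N_0>0$ such that, if $\gamma\le\gamma_0$ and $N:=\min\{\log(1/\varepsilon),\log n\}\ge N_0$, then*
$$Q(n,\varepsilon)\ge c\,\Phi_r(N).$$

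Call $f$ *multivalued* if its analytic continuation along some closed path leads to a different germ. For such functions, and for exponentials, the two bounds match.

**Corollary 3.3.** *Fix $\kappa>0$ and $0<\gamma\le\gamma_0$, and let $N=\log(1/\varepsilon)\to\infty$. The following hold uniformly in $n\ge\varepsilon^{-\kappa}$.*

*(i) If $f$ is multivalued, then $Q(n,\varepsilon)=\Theta(N\log N)$.*

*(ii) If $f(z)$ is $e^{tz}$ with $t\ne0$, or a Möbius transform of it, then $Q(n,\varepsilon)=\Theta(N\log\log N)$.*

The same orders hold for computing $\mathbf v$, since $\|f(A)\mathbf v\|$ can then be evaluated with $O(N)$ further products.

## 4. A recursive schedule for the inner accuracy

Define
$$\mathcal F=\begin{bmatrix}0&f(A)\\f(A)^*&0\end{bmatrix},\quad 
\mathcal F_1=\begin{bmatrix}0&f_1(A)\\f_1(A)^*&0\end{bmatrix},\quad 
\mathcal F_2=\begin{bmatrix}f_2(A)&0\\0&f_2(A)^*\end{bmatrix},$$
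so that $\mathcal F_1=\mathcal F_2\mathcal F$. The vector $\mathbf z=[\mathbf u;\mathbf v]/\sqrt2$ is an eigenvector of $\mathcal F$. Its eigenvalue $\sigma_1$ is at distance at least $\gamma$ from the others.

Let $\delta>0$ be a small constant. We first compute a unit vector $\mathbf z_0$ and a number $\theta_0$ such that, for a suitable phase of $\mathbf z$,
$$\|\mathbf z_0-\mathbf z\|+|\theta_0-\sigma_1|\le\delta. \tag{4.1}$$
By (3.1) and standard perturbation theory, there is a fixed polynomial $p$ such that $p(A)$ has gap at least $\gamma/2$ and a leading triplet as close as needed to that of $f(A)$. The power method for $p(A)^*p(A)$ then gives (4.1) in $O(1)$ steps from a warm start. A random start has squared overlap at least $\rho/n$ with the dominant eigenvector, with probability at least $1-\rho$. In that case $O(\log(n/\rho))$ steps suffice.

We then refine the zero $\mathbf x_*=[\mathbf z_*;\sigma_1]$, where $\mathbf z_*=\mathbf z/(\mathbf z_0^*\mathbf z)$, of the quadratic map
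$$\mathcal N([\mathbf y;\theta])=[(\mathcal F_1-\theta\mathcal F_2)\mathbf y;\ \mathbf z_0^*\mathbf y-1].$$
Its Jacobian at $\mathbf x_*$ is
$$J_*=\begin{bmatrix}\mathcal F_2&0\\0&1\end{bmatrix}\begin{bmatrix}\mathcal F-\sigma_1I&-\mathbf z_*\\ \mathbf z_0^*&0\end{bmatrix}.$$
With $\mathbf z$ in place of $\mathbf z_*$ and $\mathbf z_0$, the second factor has an inverse of norm at most $\max\{1,1/\gamma\}$. Together with (3.1), this gives $\|J_*\|,\|J_*^{-1}\|\le C$ uniformly for small $\delta$.

Let $\mathcal N_j$ be obtained from $\mathcal N$ by replacing $f_1,f_2$ with polynomials of least degree having error at most $\eta_j$ on $\Omega$. We take $\eta_0=\delta$ and $\eta_j=e^{-2^j}/(4K^2)$ for $j\ge1$, where $K$ is the constant in (4.2) below.

> **Algorithm 1: Recursive refinement of the leading singular triplet**
>
> 1. Compute $\mathbf x_0=[\mathbf z_0;\theta_0]$ satisfying (4.1), and let $J_0=\mathcal N_0'(\mathbf x_0)$.
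> 2. Let $S_0=t\sum_{i<k}(I-tJ_0^*J_0)^iJ_0^*$, with constants $t,k$ such that $\|I-S_0J_0\|\le\delta$.
> 3. For $j=0,\dots,j_*-1$, where $j_*$ is the least integer with $2^{j_*}\ge N+C$, set
> $$\mathbf x_{j+1}=\mathbf x_j-S_j\mathcal N_{j+1}(\mathbf x_j),\quad J_{j+1}=\mathcal N_{j+1}'(\mathbf x_{j+1}),\quad S_{j+1}=S_j(2I-J_{j+1}S_j).$$
> 4. From $\mathbf x_{j_*}=[\mathbf y;\theta]$, return $|\theta|$ and the two normalized halves of $\mathbf y$.

The matrices $J_j$ and $S_j$ are never formed. To apply $S_{j+1}$ to a vector, one applies $S_j$ twice and $J_{j+1}$ once. The inner accuracy therefore oscillates: evaluations with twice as many digits occur half as often. Only $O(\log N)$ vectors are stored.

*Proof of Theorem 3.1.* Step 2 is possible because $I-S_0J_0=(I-tJ_0^*J_0)^k$ and $\|J_0-J_*\|\le C\delta$. Let
$$\alpha_j=\max\{\|\mathbf x_j-\mathbf x_*\|,\ \|I-S_jJ_*\|\},$$
so that $\alpha_0\le C\delta$. If $\alpha_j\le1$, then $\|S_j\|\le2\|J_*^{-1}\|$, and by (3.1)
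$$\mathbf x_{j+1}-\mathbf x_*=(I-S_jJ_*)(\mathbf x_j-\mathbf x_*)+O(\alpha_j^2+\eta_{j+1}).$$
Hence $\|J_{j+1}-J_*\|\le C(\alpha_j^2+\eta_{j+1})$. Moreover,
$$I-S_{j+1}J_*=(I-S_jJ_*)^2+S_j(J_{j+1}-J_*)S_jJ_* .$$
It follows that
$$\alpha_{j+1}\le K(\alpha_j^2+\eta_{j+1}), \tag{4.2}$$
with $K\ge1$ independent of small $\delta$ and of $\eta_{j+1}\le1$. Fix $\delta$ so that $\alpha_0\le e^{-1}/(2K)$. Induction gives $\alpha_j\le e^{-2^j}/(2K)$, which is the required accuracy.

Let $c_j$ be the number of products needed to apply $S_j$. Then $c_0\le C$ and $c_{j+1}\le2c_j+Cd(C2^j)$. The total cost of the refinement is therefore at most
$$C2^{j_*}\sum_{j\le j_*}2^{-j}d(C2^j)\le C\Phi_d(CN)\le C\Phi_d(N),$$
by the monotonicity of $d$ and (3.2). ∎

## 5. A family of difficult matrices

In sections 5–7 we assume that $f$ is not rational. By the maximum principle, there is $\zeta$ in the interior of $\Omega$ with
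$$|f(\zeta)|>M:=\max_{|z|\le1}|f(z)|.$$
For unitary $X,Y\in\mathbb C^{m\times m}$, a fixed unit vector $\mathbf b\in\mathbb C^m$ and $\tau>0$, let
$$A(X,Y)=\begin{bmatrix}\zeta&0&0&\tau\mathbf b^*\\0&X&0&\tau I\\0&0&Y&\tau I\\0&0&0&0\end{bmatrix}. \tag{5.1}$$
A zero block may be appended to reach any order $n\ge3m+1$.

For $\tau=0$ the matrix is normal. Both $A$ and $f(A)$ change by $O(\tau)$, uniformly in $m,X,Y$. Hence, for small $\tau$, all these matrices are admissible with gap $\gamma_0=(|f(\zeta)|-M)/2$, the first coordinate vector is a warm start, and
$$\|f(A)\|^2\in\mathcal I:=\big[\,|f(\zeta)|^2,\ |f(\zeta)|^2+1\,\big].$$

### 5.1. A scalar equation for the norm

For $\lambda\in\mathcal I$ and $|z|=1$ define
$$\mu=\lambda-|f(0)|^2,\qquad \varphi(z)=\frac{\tau^2\lambda|f(z)-f(0)|^2}{\lambda-|f(z)|^2},\qquad K_\lambda(X,Y)=\mu I-\varphi(X)-\varphi(Y).$$
For small $\tau$ we have $0\le\varphi\le\mu/4$, so that $K_\lambda\succeq(\mu/2)I$.

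**Lemma 5.1.** *The number $\lambda=\|f(A(X,Y))\|^2$ satisfies*
$$\mathbf b^*K_\lambda(X,Y)^{-1}\mathbf b=\chi(\lambda):=\frac{|\zeta|^2(\lambda-|f(\zeta)|^2)}{\tau^2\lambda|f(\zeta)-f(0)|^2}.$$

*Proof.* Let $\Lambda=\operatorname{diag}(\zeta,X,Y)$ and $D=f(\Lambda)$. Then
$$f(A)=\begin{bmatrix}D&B\\0&f(0)I\end{bmatrix},\qquad B=\tau\Lambda^{-1}(D-f(0)I)\,[\mathbf b^*;I;I].$$
The first row shows that $\lambda>|f(\zeta)|^2=\|D\|^2$. The Schur complement of the leading block of the singular matrix $\lambda I-f(A)^*f(A)$ is
$$\mu I-\lambda B^*(\lambda I-DD^*)^{-1}B=K_\lambda-\chi(\lambda)^{-1}\mathbf b\mathbf b^* .$$
It is singular, which proves the claim. ∎

### 5.2. Expansion of the inverse in words

We expand $K_\lambda^{-1}$ by the classical product formula for resolvents on free products; see [19]. The short derivation is included.

For $\omega\in[\mu-\max\varphi,\mu]$, let $\beta$ be the harmonic mean of $\omega-\varphi$ on the unit circle. Since $\omega-\max\varphi\le\beta\le\omega$, continuity gives an $\omega$ with $2\omega-\beta=\mu$. Fix it and put
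$$\psi=\frac{\beta}{\omega-\varphi}=\sum_{k\in\mathbb Z}\psi_kz^k,\qquad \psi_0=1 .$$

The function $\varphi/\tau^2$ extends analytically to a fixed annulus, with a bound uniform in $\lambda$. So for some fixed $\varrho>1$ we have $\sum_k|\varphi_k|\varrho^{|k|}=O(\tau^2)$. This weighted norm is submultiplicative, and a Neumann series gives, for small $\tau$,
$$\sum_{k\ne0}|\psi_k|\varrho^{|k|}\le\tfrac12 . \tag{5.2}$$
We now fix $\tau$. All constants below are uniform in $\lambda\in\mathcal I$.

Let $\mathbb F$ be the free group on $x,y$, with empty word $1$ and word length $|g|$. Every $g\ne1$ is a unique product of alternating nonzero powers of $x$ and $y$. If the exponents are $k_1,\dots,k_j$, set $w(g)=\psi_{k_1}\cdots\psi_{k_j}$, and set $w(1)=1$. By (5.2),
$$\sum_g|w(g)|\varrho^{|g|}\le3. \tag{5.3}$$

We regard $w=\sum_gw(g)g$ as an element of the algebra $\ell^1(\mathbb F)$. Write $w=w_0+w_1$, where $w_1$ collects the words beginning with $x^{\pm1}$. By construction $w=\psi(x)w_0=\psi(y)(1+w_1)$, that is,
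$$(\omega-\varphi(x))w=\beta w_0,\qquad(\omega-\varphi(y))w=\beta(1+w_1).$$
Adding gives $(\mu-\varphi(x)-\varphi(y))w=\beta$. We may substitute $X,Y$ for $x,y$ in these identities. With $\mathbf w_i=w_i(X,Y)\mathbf b$ and $\mathbf w=\mathbf w_0+\mathbf w_1$, we obtain
$$K_\lambda^{-1}\mathbf b=\beta^{-1}\mathbf w,\qquad\varphi(X)\mathbf w=\omega\mathbf w-\beta\mathbf w_0. \tag{5.4}$$

The next result says that $\psi$ is at least as complex as $f$. It is proved in the appendix.

**Proposition 5.2.** *Let $\nu$ be the number of zeros of $f-f(0)$ in the unit disc, counted with multiplicity. Then $s_{k+\nu}(f)\le Cs_k(\psi)$ for all $k\ge1$ and $\lambda\in\mathcal I$.*

In particular, $\Gamma_\psi$ has infinite rank. Hence $\Gamma_\psi\mathbf h\neq0$ for finitely supported $\mathbf h\ne0$, since otherwise the $\psi_k$, $k\ge1$, would satisfy a linear recurrence. Also $\sum_{k\ge1}|\psi_k|\ge s_1(\psi)\ge c$. The tails of this sum are uniformly small by (5.2), so
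$$\sum_{k\ge1}|\psi_k|^2\ge c. \tag{5.5}$$

## 6. Counting the products scale by scale

Let $\mathcal H$ be the orthogonal sum of copies of $\ell^2(\mathbb F)$, indexed by $0,1,2,\dots$, with $\mathbb F$ acting by left multiplication. Words and the element $w$ are placed in copy $0$. The other copies will accommodate vectors that an algorithm chooses outside the span of what it has seen.

For a letter $a\in\{x^{\pm1},y^{\pm1}\}$, let $\Pi_a$ project, in every copy, onto the words beginning with $a$. The contraction $\partial_a=a^{-1}\Pi_a$ deletes an initial $a$ and annihilates all other words. We call a finite-dimensional subspace *hereditary* if it contains $1$ and is invariant under all $\Pi_a$ and $\partial_a$. Section 7 will show that such subspaces model what an algorithm knows.

### 6.1. Distances to a hereditary subspace

For finitely supported $\mathbf h=(h_0,h_1,\dots)$, the identity $w=\psi(x)w_0$ gives
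$$w[\mathbf h]:=\sum_{j\ge0}h_j\partial_x^{j+1}w=\sum_{i\ge0}(\Gamma_\psi\mathbf h)_i\,x^iw_0 .$$
These vectors can be approximated neither much worse nor much better than $w$ itself.

**Lemma 6.1.** *Let $\mathcal V$ be hereditary and $\delta=\operatorname{dist}(w,\mathcal V)$. Then $\delta>0$, and*
$$c\,\delta\,\|\Gamma_\psi\mathbf h\|\le\operatorname{dist}(w[\mathbf h],\mathcal V)\le\delta\,\|\mathbf h\|_1, \tag{6.1}$$
$$\operatorname{dist}(\alpha_0w_0+\alpha_1w_1,\mathcal V)\ge c\,\delta\qquad\text{if }|\alpha_0|^2+|\alpha_1|^2=1. \tag{6.2}$$

*Proof.* A contraction that preserves $\mathcal V$ does not increase the distance to $\mathcal V$. This gives the upper bound. The vectors $w[\mathbf h]$ span an infinite-dimensional space, so $\delta>0$.

Let $\Pi=I-\Pi_x-\Pi_{x^{-1}}$ and $\delta^{(i)}=\operatorname{dist}(w_i,\mathcal V)$. For any $\xi\in\mathcal H$, the vectors $\Pi\partial_x^i\xi$, $i\ge0$, consist of disjoint sets of coefficients of $\xi$. Thus $\sum_i\|\Pi\partial_x^i\xi\|^2\le\|\xi\|^2$. Apply this to $\xi=w[\mathbf h]-v$ with $v\in\mathcal V$. Since $\Pi\partial_x^iw[\mathbf h]=(\Gamma_\psi\mathbf h)_iw_0$ and $\Pi\partial_x^iv\in\mathcal V$, we obtain
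$$\operatorname{dist}(w[\mathbf h],\mathcal V)\ge\delta^{(0)}\|\Gamma_\psi\mathbf h\| .$$

For $\mathbf h=(1,0,\dots)$ we have $w[\mathbf h]=\partial_xw_1$, so (5.5) gives $\delta^{(1)}\ge c\delta^{(0)}$. Exchanging $x$ and $y$ replaces $(w_0,w_1)$ by $(1+w_1,w_0-1)$ and gives $\delta^{(0)}\ge c\delta^{(1)}$. Finally, $\Pi$ commutes with the orthogonal projector onto $\mathcal V$, so
$$\operatorname{dist}(\alpha_0w_0+\alpha_1w_1,\mathcal V)^2=|\alpha_0\delta^{(0)}|^2+|\alpha_1\delta^{(1)}|^2$$
for all $\alpha_0,\alpha_1$. Hence both $\delta^{(i)}$ are at least $c\delta$, and the two lower bounds follow. ∎

### 6.2. Spectral properties of the progress

Consider a *chain*, that is, hereditary subspaces $\operatorname{span}\{1\}=\mathcal V_0\subset\dots\subset\mathcal V_T$ with $\dim\mathcal V_t=t+1$. Given $N$, let $D=\lceil N/\log\varrho\rceil$ and define
$$\delta_t=\operatorname{dist}(w,\mathcal V_t),\qquad\|\mathbf h\|_t^2=\mathbf h^*G_t\mathbf h=\operatorname{dist}(w[\mathbf h],\mathcal V_t)^2\quad(\mathbf h\in\mathbb C^D).$$
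The matrices $G_t$ are positive definite by (6.1). Each $G_t-G_{t+1}$ is positive semidefinite of rank at most one.

For $t\le t'$, write the eigenvalues of the pencil $(G_t,G_{t'})$ as $e^{2\ell_1}\ge\dots\ge e^{2\ell_D}$. We call the numbers $\ell_i\ge0$ the *gains* of the interval $[t,t']$. At most $t'-t$ of them are nonzero. The following lemma shows that many gains are close to the gain on $w$.

**Lemma 6.2.** *There is a constant $p_0\ge8$ such that, for $p_0\le p\le N$, at least $\frac12r(p/2)\ge2$ gains of $[t,t']$ lie in $[L-p,L+p]$, where $L=\log(\delta_t/\delta_{t'})$.*

*Proof.* Split $\mathbf h=\mathbf h_-+\mathbf h_0+\mathbf h_+$ along the eigenspaces of the pencil whose gains lie below, in, and above this interval. The splitting is orthogonal for both norms. By (6.1),
$$c\delta_t\|\Gamma_\psi\mathbf h_-\|\le\|\mathbf h_-\|_t\le e^{L-p}\|\mathbf h\|_{t'}\le e^{-p}\delta_t\|\mathbf h\|_1,$$
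$$c\delta_{t'}\|\Gamma_\psi\mathbf h_+\|\le\|\mathbf h_+\|_{t'}\le e^{-L-p}\|\mathbf h\|_{t}\le e^{-p}\delta_{t'}\|\mathbf h\|_1 .$$

If $k$ gains lie in the interval, the map $\mathbf h\mapsto\Gamma_\psi\mathbf h_0$ has rank at most $k$. Thus the first $\lceil p/\log\varrho\rceil$ columns of $\Gamma_\psi$ are within $C\sqrt p\,e^{-p}$ of a matrix of rank at most $k$. By (5.2), the remaining columns form a matrix of norm at most $e^{-p}$. Proposition 5.2 gives
$$s_{k+1+\nu}(f)\le C\sqrt p\,e^{-p}\le e^{-p/2}$$
for large $p$. Hence $k\ge r(p/2)-\nu$, and the claim follows because $r\to\infty$. ∎

To add up the contributions of different scales we use
$$\Psi_p[t,t']=\sum_i\min\{\ell_i/p,\,1\}.$$
This quantity is nonincreasing in $p$ and at most $t'-t$. It also satisfies a multiplicative counterpart of Rotfel'd's subadditivity inequality, for which we give a direct proof.

**Lemma 6.3.** *If $t\le t'\le t''$, then $\Psi_p[t,t'']\le\Psi_p[t,t']+\Psi_p[t',t'']$.*

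*Proof.* For a subspace $\mathcal E\subset\mathbb C^D$ with basis matrix $E$, let
$$\Delta_{\mathcal E}[t,t']=\tfrac12\log\frac{\det E^*G_tE}{\det E^*G_{t'}E},$$
with value $0$ for $\mathcal E=\{0\}$. This is additive over adjacent intervals. Eigenvalue interlacing and $G_t\succeq G_{t'}$ show that it is nondecreasing in $\mathcal E$, and that its maximum over subspaces of dimension $k$ is $\ell_1+\dots+\ell_k$. Therefore
$$\sum_i(\ell_i-p)_+=\max_{\mathcal E}\big(\Delta_{\mathcal E}-p\dim\mathcal E\big).$$
Take maximizers $\mathcal E_1$ for $[t,t']$ and $\mathcal E_2$ for $[t',t'']$, and use $\mathcal E_1+\mathcal E_2$ for $[t,t'']$. This shows that $\sum_i(\ell_i-p)_+$ is superadditive. Since $\sum_i\ell_i$ is additive, $p\Psi_p=\sum_i\ell_i-\sum_i(\ell_i-p)_+$ is subadditive. ∎

We can now bound the length of any chain that approximates $w$ accurately.

**Theorem 6.4.** *There is $c_1>0$ such that, for all large $N$ and all $\lambda\in\mathcal I$, every chain with $\delta_T\le e^{-N}$ has $T\ge c_1\Phi_r(N)$.*

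*Proof.* A single step has at most one nonzero gain. Lemma 6.2 with $p=p_0$ therefore shows that $\log(\delta_t/\delta_{t+1})\le p_0$. Also $\delta_0\ge c$ by (5.5), so $\log(\delta_0/\delta_T)\ge N/2$ for large $N$.

Put $H_j=4^jp_0$, and let $J$ be the largest index with $H_J\le N/2$. For $0\le i\le4^J$, let $t_i$ be the first $t$ with $\log(\delta_0/\delta_t)\ge ip_0$. The overshoot is less than $p_0$. For $1\le j\le J$, call $[t_{i4^j},t_{(i+1)4^j}]$, $0\le i<4^{J-j}$, the intervals of level $j$.

On such an interval $|L-H_j|\le p_0\le H_j/4$. By Lemma 6.2 with $p=H_j/4$, at least $\frac12r(H_j/8)$ of its gains lie in $[H_j/2,3H_j/2]$. Each of these contributes $1$ to $\Psi_{H_j/2}$ and at most $3/4$ to $\Psi_{2H_j}$. Hence, on each interval of level $j$,
$$\Psi_{2H_j}\le\Psi_{H_j/2}-\tfrac18r(H_j/8).$$

Let $\Sigma_j$ be the sum of $\Psi_{H_j/2}$ over the intervals of level $j$, and let $\Sigma_{J+1}=0$. Since $H_{j+1}/2=2H_j$, Lemma 6.3 gives
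$$\Sigma_{j+1}\le\Sigma_j-\tfrac18\,4^{J-j}\,r(H_j/8).$$
Summing over $j$, and using $H_J>N/8$ and the monotonicity of $r$, we find
$$T\ge\Sigma_1\ge\frac{H_J}8\sum_{j=1}^J\frac{r(H_j/8)}{H_j}\ge cN\int_{p_0/8}^{N/64}\frac{r(L)}{L^2}\,dL .$$
By the remark following (3.2), this is at least $c_1\Phi_r(N)$. ∎

## 7. From subspaces to arbitrary algorithms

### 7.1. Explorations

For a word $g$, let $U_g=g(X,Y)$. An *exploration* is a sequence of unit vectors $\mathbf z_0=\mathbf b,\mathbf z_1,\dots,\mathbf z_T$ in $\mathbb C^m$, with spans $\mathcal Z_t=\operatorname{span}\{\mathbf z_0,\dots,\mathbf z_t\}$. Each step is of one of two kinds.

- In a *free step*, $\mathbf z_t\perp\mathcal Z_{t-1}$.
- In a *step with letter* $a_t$, we have $\mathbf z_t=U_{a_t}\mathbf p_t$, where $\mathbf p_t\in\mathcal Z_{t-1}$ is a unit vector orthogonal to $\mathcal D_{t-1}(a_t)$.

Here $\mathcal D_t(a)$ is the subspace on which $U_a$ is known. It is spanned by
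$$\{\mathbf p_i:i\le t,\ a_i=a\}\cup\{\mathbf z_i:i\le t,\ a_i=a^{-1}\}. \tag{7.1}$$
By induction, $U_a\mathcal D_t(a)=\mathcal D_t(a^{-1})$ and the system (7.1) is orthonormal.

Any vector $U_a\mathbf y$ is obtained in at most two steps. First adjoin the normalized component of $\mathbf y$ orthogonal to the current span. Then apply $U_a$ to the normalized component of $\mathbf y$ orthogonal to $\mathcal D(a)$. Zero components are skipped. An algorithm making $q$ products with (5.1) is thus simulated by an exploration of length at most $4q$.

A nearly orthonormal exploration is close to a chain. Let $Z=[\mathbf z_0,\dots,\mathbf z_T]$.

**Lemma 7.1.** *Suppose that $\|Z^*Z-I\|\le\eta\le1/4$. There are a chain $(\mathcal V_t)$ and a linear map $E:\mathcal Z_T\to\mathcal H$ such that $\|E\|\le2$, $E\mathbf b=1$, $E\mathcal Z_t=\mathcal V_t$, and, for every letter $a$,*
$$\|EU_a\mathbf y-aE\mathbf y\|\le C\sqrt T\,\eta\,\|\mathbf y\|\qquad(\mathbf y\in\mathcal D_T(a)). \tag{7.2}$$

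*Proof.* Write $\mathbf z_t=Z\mathbf e_t$ and $\mathbf p_t=Z\mathbf c_t$, where $\mathbf c_t$ is supported on indices less than $t$. For each $a$, list the coordinate vectors of (7.1) in the order of the steps. The Gram matrix of this list is within $C\eta$ of $I$, so the Gram–Schmidt process changes each member by at most $C\eta$. It leaves each $\mathbf e_t$ unchanged, because all earlier members are supported on indices less than $t$. It replaces $\mathbf c_t$ by a vector $\hat{\mathbf c}_t$, again supported on these indices.

Define $z_t\in\mathcal H$ recursively. For $t=0$ or a free step, $z_t$ is the empty word in copy $t$. Otherwise put
$$p_t=\sum_{i<t}(\hat{\mathbf c}_t)_iz_i,\qquad z_t=a_tp_t .$$
We claim that the $z_t$ are orthonormal, and that $z_t\in\operatorname{range}\Pi_{a_t}$ for steps with a letter. Assume this up to $t-1$. A free step is immediate, so let $a_t=a$.

The vector $p_t$ has unit norm and is orthogonal to all earlier $z_i$ with $a_i=a^{-1}$. Hence $\Pi_{a^{-1}}p_t=0$, so no cancellation occurs in $ap_t$, and $z_t\in\operatorname{range}\Pi_a$. It remains to compare $z_t$ with the earlier $z_i$ having $a_i=a$. For these, $z_i^*z_t=p_i^*p_t=0$. This proves the claim.

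Now $\Pi_az_t\in\{0,z_t\}$ for all $a$, and $\partial_az_t$ is either $0$ or $p_t$. So the spaces $\mathcal V_t=\operatorname{span}\{z_0,\dots,z_t\}$ form a chain. Set $E\mathbf z_t=z_t$. Then $\|E\|\le2$ and $\|E\mathbf p_t-p_t\|\le C\eta$. It follows that $\|EU_a\mathbf y-aE\mathbf y\|\le C\eta$ for each member $\mathbf y$ of the orthonormal system (7.1), which gives (7.2). ∎

### 7.2. Proof of Theorem 3.2

We construct two identically distributed matrices that give the same answers to the algorithm but have different values of $\|f(A)\|$.

Let $N'=N/C_0$, with a large constant $C_0$ chosen at the end. Suppose that an algorithm makes at most $q$ products, where $4q<c_1\Phi_r(N')$. By the remark following (3.2), it suffices to show that it cannot succeed with probability $2/3$ on every admissible matrix.

Put $R=\lceil2N'/\log\varrho\rceil$ and $\bar T=4q+2\cdot3^R$, so that $\bar T\le e^{CN'}$. Let $m=\lceil e^{C_1N'}\rceil$ for a large constant $C_1$. Let $X,Y$ be independent Haar distributed unitary matrices. Run the algorithm on (5.1), with the first coordinate vector as warm start and with its random choices fixed.

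*Step 1: the exploration is nearly orthonormal.* The run defines an exploration of length $T_0\le4q$. For the analysis only, continue it by computing $U_a(U_g\mathbf b)$ for all reduced words $ag$ of length at most $R$, in order of length. The total length is $T\le\bar T$.

Given the first $t$ steps, $X$ and $Y$ are independent and uniformly distributed among the unitary matrices with the observed action on $\mathcal D_t(x)$ and $\mathcal D_t(y)$. This follows by induction from the invariance of Haar measure; compare [6, Theorem 3.1] and [14, Lemma 3]. In a step with letter $a$, the vector $\mathbf z_t$ is therefore uniform on the unit sphere of $\mathcal D_{t-1}(a^{-1})^\perp$. Hence
$$\mathbb E\|Z^*Z-I\|_F^2\le(\bar T+1)^2/(m-\bar T).$$
For $C_1$ large, Markov's inequality shows that with probability at least $0.99$ Lemma 7.1 applies with $R\sqrt T\eta\le e^{-2N'}$.

*Step 2: the vectors $\mathbf w_0,\mathbf w_1$ have not been found.* Assume this event. The results of section 6 hold for every $\lambda\in\mathcal I$, so we may take $\lambda=\|f(A(X,Y))\|^2$. Since $T_0<c_1\Phi_r(N')$, Theorem 6.4 gives $\operatorname{dist}(w,\mathcal V_{T_0})>e^{-N'}$.

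Let $\xi=\alpha_0w_0+\alpha_1w_1$ with $|\alpha_0|^2+|\alpha_1|^2=1$, and let $\xi_R$ be its part on words of length at most $R$. Iterating (7.2) gives $\|EU_g\mathbf b-g\|\le Ce^{-2N'}$ for $|g|\le R$. By (5.3),
$$\|\xi-\xi_R\|_1\le3e^{-2N'},\qquad\|E\,\xi_R(X,Y)\mathbf b-\xi_R\|\le Ce^{-2N'} .$$
Using $\|E\|\le2$ and (6.2), we obtain
$$\operatorname{dist}(\xi(X,Y)\mathbf b,\mathcal Z_{T_0})\ge\tfrac12\operatorname{dist}(\xi,\mathcal V_{T_0})-Ce^{-2N'}\ge ce^{-N'} .$$
Thus, if $P$ is the orthogonal projector onto $\mathcal Z_{T_0}^\perp$,
$$\sigma_{\min}(P[\mathbf w_0,\mathbf w_1])\ge ce^{-N'}. \tag{7.3}$$

*Step 3: an undetectable perturbation.* Given the first $T_0$ steps, draw $\mathbf x$ uniformly from the unit sphere of $\mathcal Z_{T_0}^\perp$, independently of $X,Y$. For a fixed real $\theta$, let
$$X_\theta=e^{i\theta\mathbf x\mathbf x^*}Xe^{-i\theta\mathbf x\mathbf x^*}.$$
The conjugating matrix is the identity on $\mathcal Z_{T_0}$. Hence the algorithm has the same run, and the same output, on $(X_\theta,Y)$ as on $(X,Y)$. The conjugation preserves the conditional distribution described in Step 1. So $(X_\theta,Y)$ is again a pair of independent Haar matrices.

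*Step 4: the perturbation changes the norm.* Keep $\lambda$ as in Step 2, and let $k(\theta)=\mathbf b^*K_\lambda(X_\theta,Y)^{-1}\mathbf b$. Since $K_\lambda^{-1}$ is uniformly bounded, $|k''|\le C_2$. By (5.4),
$$k'(0)=i\beta^{-2}\,\mathbf w^*\big(\mathbf x\mathbf x^*\varphi(X)-\varphi(X)\mathbf x\mathbf x^*\big)\mathbf w=\beta^{-1}\mathbf x^*H\mathbf x,$$
where
$$H=P[\mathbf w_0,\mathbf w_1]\begin{bmatrix}0&-i\\i&0\end{bmatrix}[\mathbf w_0,\mathbf w_1]^*P .$$
This matrix is Hermitian, and $\|H\|\ge ce^{-2N'}$ by (7.3).

Condition on $X,Y$ and write $\mathbf x=\mathbf g/\|\mathbf g\|$, with $\mathbf g$ a standard complex Gaussian vector in $\mathcal Z_{T_0}^\perp$. In an eigenbasis of $H$, the form $\mathbf g^*H\mathbf g$ is a sum of independent terms. One of them is $\pm\|H\|$ times a standard exponential variable, so the density of the sum is at most $1/\|H\|$. Each of the events
$$|\mathbf g^*H\mathbf g|<\|H\|/200,\qquad\|\mathbf g\|^2>100m$$
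therefore has probability at most $0.01$.

Altogether, with probability at least $0.97$ we have $|k'(0)|\ge\vartheta:=ce^{-2N'}/m$. For the deterministic choice $\theta=\vartheta/C_2$, Taylor's formula then gives
$$|k(\theta)-k(0)|\ge\vartheta^2/(2C_2).$$

Let $\lambda'=\|f(A(X_\theta,Y))\|^2$. Both $K_\lambda^{-1}$ and $\chi(\lambda)$ are uniformly Lipschitz on $\mathcal I$. Lemma 5.1, applied to both matrices, yields
$$|k(\theta)-k(0)|\le\|K_\lambda(X_\theta,Y)^{-1}-K_{\lambda'}(X_\theta,Y)^{-1}\|+|\chi(\lambda')-\chi(\lambda)|\le C|\lambda-\lambda'| .$$
Hence the two norms differ by at least $e^{-C_3N'}$.

The constants $C_1$ and $C_3$ do not depend on $C_0$. Choose $C_0$ so that, for large $N$,
$$3m+1\le e^N\le n,\qquad e^{-C_3N'}>2e^{-N}\ge2\varepsilon .$$
With probability at least $0.97$, the common output is then wrong for one of the two matrices. This remains true after averaging over the random choices of the algorithm. A successful algorithm would make this probability at most $2/3$, a contradiction. ∎

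## 8. Application to specific functions

It remains to estimate $r(L)$. Gonchar [8] showed that a function admitting faster than geometric rational approximation is single-valued. The following is a version of this fact for Hankel singular values.

**Lemma 8.1.** *If $f$ is multivalued, then $s_{k+1}(f)\ge c^k$ for all $k\ge1$.*

*Proof.* Let $s=s_{k+1}(f)$. There is a unit vector $\mathbf h\in\mathbb C^{k+1}$ with $\|\Gamma_f\mathbf h\|\le s$. Let $q(z)=\sum_{j=0}^kh_jz^{k-j}$, and let $p$ be the Taylor polynomial of $qf$ of degree $k$. The remaining Taylor coefficients of $qf$ are the entries of $\Gamma_f\mathbf h$, so $|qf-p|\le2s$ for $|z|\le1/2$.

Fix a finite sequence of overlapping discs along which $f$ continues from $0$ to a different germ $\tilde f$ at $0$, with bounded continuations. The coefficients of $p$ and $q$ are bounded, so the continuation of $qf-p$ is bounded by $C^k$ on these discs. Applying the two-constants theorem on each disc in turn gives $|q\tilde f-p|\le C^ks^\alpha$ on a fixed neighborhood of $0$, with $\alpha\in(0,1)$ independent of $k$. Therefore $|q|\,|f-\tilde f|\le C^ks^\alpha$ there.

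Choose a small circle $|z|=\rho$ on which $f\ne\tilde f$. By Parseval's identity, $\max_{|z|=\rho}|q|\ge\rho^k$. Hence $s\ge c^k$. ∎

*Proof of Corollary 3.3.* (i) By Lemma 8.1, $r(L)\ge cL$ for large $L$, while $d(L)\le CL$. Theorems 3.1 and 3.2 give the claim.

(ii) Take $f_1,f_2$ to be affine functions of the exponential. Their Taylor polynomials of degree $k$ have error at most $(C/k)^k$ on $\Omega$. Hence $d(L)\le CL/\log L$ for large $L$.

After the shift and scaling of section 3, $f$ is still a Möbius transform of some $e^{tz}$ with $t\neq0$. The leading $k\times k$ block of the Hankel matrix of $e^{tz}$ has entries $t^{i+j+1}/(i+j+1)!$. Remove the powers of $t$ and multiply row $i$ by $(i+k)!$. Column $j$ becomes a monic polynomial in $i$ of degree $k-1-j$. By Vandermonde's formula, the original determinant has modulus
$$|t|^{k^2}\prod_{j=0}^{k-1}\frac{j!}{(k+j)!}\ge\Big(\frac{|t|}{2k}\Big)^{k^2}.$$
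The determinant of order $2k$ is at most $s_1^ks_k^k$ in modulus, so $s_k(e^{tz})\ge c(|t|/4k)^{4k}$. By (A.2) in the appendix, $s_k(f)\ge c\,s_k(e^{tz})$. Thus $r(L)\ge cL/\log L$ for large $L$, and both bounds have order $N\log\log N$. ∎

Table 8.1 collects the results. Its last row follows from Theorem 3.1 with polynomials $f_1,f_2$.

| Function | A priori count for relaxed inner iterations | $Q(n,\varepsilon)$ |
|---|---|---|
| $\sqrt z,\ 1/\sqrt z,\ (e^{-\sqrt z}-1)/z,\ \log z$ | $N^2$ | $\Theta(N\log N)$ |
| $e^{z},\ e^{-z}$ | $N^2/\log N$ | $\Theta(N\log\log N)$ |
| $1/(1+e^z)$ | $N^2$ | $\Theta(N\log\log N)$ |
| rational, not a polynomial | $N^2$ | $O(N)$ |

*Table 8.1. Number of products for accuracy $\varepsilon=e^{-N}$, with a fixed small gap, a warm start, $n\ge\varepsilon^{-\kappa}$, and $f$ analytic near $\Omega$. The middle column is the estimate of section 2 for polynomial Krylov inner iterations. It is not a lower bound for that method.*

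## 9. Final considerations

The growth of the inner work per digit belongs to the problem itself. For multivalued $f$, a fixed small gap and unrestricted dimension, the best worst-case error after $q$ products is $\exp(-\Theta(q/\log q))$. Since $\tau$ in (5.1) may be taken arbitrarily small, at the price of worse constants, any fixed departure from normality is enough to rule out geometric convergence.

The results are asymptotic in $N$ and concern exact arithmetic. We have not tracked the dependence on the gap or tested Algorithm 1 numerically, and we make no claim about its speed at moderate accuracy. The lower bound matches the upper one when $n$ is at least a fixed power of $1/\varepsilon$, and we have not determined the cost in smaller dimensions. For a general single-valued $f$ we do not know whether $\Phi_r$ gives the true order. Finally, the extended Krylov variant of [7] also solves systems with $A$, which our model does not allow. It would be of interest to know whether such solves can remove the extra logarithmic factor.

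## Appendix A. Proof of Proposition 5.2

Let $P_+$ and $P_-$ project $L^2$ of the unit circle onto the nonnegative and the negative frequencies. In the Fourier basis, $\Gamma_a$ is the matrix of $P_+aP_-$. With $T_a=P_+aP_+$ and $\tilde T_a=P_-aP_-$, we have the standard identity
$$\Gamma_{ab}=T_a\Gamma_b+\Gamma_a\tilde T_b. \tag{A.1}$$

Suppose that $a$ is continuous and positive on the circle, or analytic and free of zeros on the closed disc. In the first case $\tilde T_{1/a}\succeq\|a\|_\infty^{-1}I$ on the range of $P_-$. In the second, $\tilde T_{1/a}$ has the inverse $\tilde T_a$ there. Taking $b=1/a$ in (A.1) gives $\Gamma_a=-T_a\Gamma_{1/a}\tilde T_{1/a}^{-1}$, so in both cases
$$s_k(a)\le\|a\|_\infty^2\,s_k(1/a). \tag{A.2}$$
Note also that adding a constant to $a$ does not change $\Gamma_a$.

Applying (A.2) to $a=\omega-\varphi$ gives $s_k(\varphi)\le Cs_k(\psi)$. Next define
$$B=\frac{\sqrt\lambda\,(f-f(0))}{\lambda-\overline{f(0)}f}.$$
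This function is analytic on the closed disc and has $\nu$ zeros there. By the choice of the disc, $|B|\ge c$ on the circle. The identity
$$|\lambda-\overline{f(0)}f|^2-\lambda|f-f(0)|^2=\mu(\lambda-|f|^2)$$
shows that, on the circle,
$$\frac1{1-|B|^2}=1+\frac{\varphi}{\tau^2\mu}.$$
Thus (A.2) with $a=1-|B|^2$ gives $s_k(|B|^2)\le Cs_k(\varphi)$.

Since $\Gamma_{\bar B}=0$, identity (A.1) yields $\Gamma_{|B|^2}=\Gamma_B\tilde T_{\bar B}$. The operator $\tilde T_{\bar B}$ is multiplication by $\bar B$ on the range of $P_-$. It is bounded below by $c$, and its range has codimension $\nu$. Therefore $s_{k+\nu}(B)\le Cs_k(|B|^2)$.

Finally, if $f(0)=0$, then $f=\sqrt\lambda B$. Otherwise, with $a=\lambda-\overline{f(0)}f$,
$$B=\frac{\sqrt\lambda}{\overline{f(0)}}\Big(\frac\mu a-1\Big),$$
and (A.2) applies once more. In either case $s_k(f)\le Cs_k(B)$. Combining the four inequalities gives $s_{k+\nu}(f)\le Cs_k(\psi)$, uniformly in $\lambda\in\mathcal I$. ∎
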